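# Sampling Pushdown Timed Automata: a Power Law for Clock Values and Stack Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fine a digital clock must be in order to reproduce the binary reachability of a pushdown timed automaton (PTA) with dense clocks. A pair of configurations is observed through its states, its clock values and the number of occurrences of each stack symbol. We prove that the sampling rate needed to reproduce all observations of integer-valued pairs of size at most $n$ is $\Theta(n^\theta)$ for a computable rational $\theta\in[0,1]$, and that every such $\theta$ occurs. In particular, it is decidable whether one rate suffices for all these observations. For real-valued pairs, the same law governs the number of distinct fractional parts that a run must use. If stack words are observed in place of symbol counts, then the power law fails, and the existence of a single rate for two given states is undecidable. The proof rests on a version of Parikh's theorem that preserves the value of a max-plus automaton with nonnegative weights up to a constant factor.

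## 1 Introduction

A pushdown timed automaton (PTA) is a timed automaton [2] with a stack. Its binary reachability consists of the pairs of configurations that are joined by a run. This relation was characterized for timed automata by Comon and Jurski [7], for PTAs with integer clocks by Dang et al. [9], and for PTAs with dense clocks by Dang [8]. Dang's characterization decides every safety property written as a linear relation on clock values and stack symbol counts. It has since been simplified for timed automata [11, 19] and extended to timed stacks [5].

These results remove the fractional parts of the clocks from the analysis, but a run still has to find room for them. Strict guards can force an event to happen a little later in each time unit than in the previous one. A machine whose delays are multiples of $1/N$ can do this fewer than $N$ times in a row. How large must $N$ be before such a machine, which is a discrete PTA, shows the same behaviour as the dense one?

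To make this precise, consider the reachable pairs with integer clock values and size at most $n$. Let $\rho(n)$ be the least $N$ such that each of them is matched, in states, clock values and stack symbol counts, by a run whose delays are multiples of $1/N$. Our main result is that
$$\rho(n)=\Theta(n^\theta)\quad\text{for a computable rational }\theta\in[0,1].$$
Thus a PTA may need a rate of order $n^{2/3}$, but never one of order $\log n$ or $n/\log n$. It follows that one can decide whether some sampled version of a PTA has exactly the same linear safety properties on integer-valued pairs as the PTA itself.

Three natural approaches do not give this result. The first is to pump runs of the sampled system. It has polynomially many relevant clock valuations in $N$, but the stack allows unpumpable runs of exponential length, so pumping does not exclude logarithmic growth. The second is to remove the stack by Parikh's theorem. This reorders a run, and the rate that a run needs depends on the order of its steps. The third is to treat the rate as a max-plus weight on derivation trees. No power law holds for such weights in general: height is one of them, and the least height of a binary tree with $n$ leaves is logarithmic.

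We proceed as follows. Symbolic runs form a context-free language, and the rate needed by a symbolic run is computed by a max-plus automaton that reads it as a *word*. Using this, we cut a derivation tree along its straight spines and reassemble it into a tree of bounded dimension, at a constant-factor loss. We then replace that tree by one of finitely many nested loop programs with exactly the same letter counts. The cost of such a program is a semialgebraic function of its loop counts, and the exponent comes from real quantifier elimination.

Sampling has been studied for timed automata without a stack [14, 15]. The closest result is due to Abdulla, Krcal and Yi [1], who decide whether some rate preserves the untimed language. That is a different observation from ours, and they do not determine how an unbounded rate grows. Lang and Löding [16] decide bounded reachability for pushdown systems with resettable counters.

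On the quantitative side, the closest result is due to Colcombet, Daviaud and Zuleger [6]. They show that the longest word of max-plus value at most $N$, when it exists for all large $N$, has length $\Theta(N^\alpha)$ for a computable rational $\alpha$, and that all rationals $\alpha\ge1$ occur. Theorem 1 extends their power law from all words to any context-free language, and from length to exact letter counts. Like them, we use factorization forests. The weighted Parikh theorems of [12, 17] concern weights that are multiplied in a commutative semiring, whereas our cost depends on the order of the letters.

Section 2 collects the tools. Section 3 defines the problem, and Section 4 translates it into one about max-plus automata. Sections 5 and 6 carry out the two transformations of derivation trees. Section 7 contains the main theorems, and Section 8 concludes.

## 2 Preliminaries

We write $\mathrm{fr}(t)=t-\lfloor t\rfloor$, and $|y|$ for the 1-norm of a vector. The *Parikh vector* $\Psi(w)$ lists the number of occurrences of each letter in $w$. The notation $F\asymp G$ means $F/c\le G\le cF$ for a constant $c>0$.

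A *linear set* has the form $b+A\mathbb N^r$, where $b$ and $A$ have entries in $\mathbb N$. Finite unions of linear sets are *semilinear*. They are effectively the Presburger-definable sets [13], and the Parikh image of a context-free language is effectively semilinear [18].

A function is *semialgebraic* if its graph is first-order definable in $(\mathbb R,+,\cdot,<)$. This theory is decidable, and a positive semialgebraic function of one variable is $\Theta(n^\theta)$ at infinity for some rational $\theta$ [3].

A *max-plus automaton* is a nondeterministic finite automaton, with state set $Q$, whose transitions have weights in $\mathbb N$. Let $\mu(w)(p,q)$ be the largest weight of a path from $p$ to $q$ on $w$, or $-\infty$ if there is none. Then $\mu(uv)$ is the max-plus product of $\mu(u)$ and $\mu(v)$. The value $f(w)$ is the maximum of $\mu(w)(p,q)$ over initial $p$ and final $q$. The *support* of a matrix is the set of positions of its finite entries, and $h(w)$ denotes the support of $\mu(w)$. Matrices are compared entrywise, and only when their supports agree.

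In a derivation tree we count only the nonterminal nodes. A tree has *dimension at most $d$* if it has a path from the root to a leaf such that all subtrees hanging off the path have dimension at most $d-1$. For $d=0$ there must be no such subtrees.

**Lemma 1** ([10, Lemma 2.1]). *In a context-free grammar with $\ell$ nonterminals, every generated word has the same Parikh vector as the yield of a derivation tree of dimension at most $\ell$.*

**Lemma 2** (Simon [20]). *Let $\varphi$ be a morphism from $\Sigma^+$ to a finite semigroup $S$. Every nonempty word has a factorization tree of height at most $9|S|$, with letters at the leaves, in which each inner node has either two children or children that all have the same idempotent image.*

We also need a standard rounding fact.

**Lemma 3.** *For every integer matrix $A$ and every $K$ there is a $K'$ with the following property. If $z\in\mathbb R_{\ge0}^r$, $y\in A\mathbb N^r$ and $|Az-y|\le K$, then $Az'=y$ for some $z'\in\mathbb N^r$ with $|z'-z|\le K'$.*

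*Proof.* Write $d'\sqsubseteq d$ if each $d'_i$ lies between $0$ and $d_i$. The vector $\varepsilon=y-A\lfloor z\rfloor$ ranges over a finite set. For each $\varepsilon$, the equation $Ad=\varepsilon$ has finitely many $\sqsubseteq$-minimal integer solutions, by Dickson's lemma. Take $z_1\in\mathbb N^r$ with $Az_1=y$, and a minimal solution $d\sqsubseteq z_1-\lfloor z\rfloor$. Then $z'=\lfloor z\rfloor+d$ is as required. ∎

## 3 Phases and Profiles

We use the model of [8], allowing parallel edges and edges that do not read the stack. A PTA $\mathcal A$ has finitely many states and clocks $x_1,\dots,x_k$. A *clock constraint* is a Boolean combination of comparisons of $x_i$ or $x_i-x_j$ with integers. Each state has a constraint as its invariant. Each edge has a constraint as its guard, a set of clocks to reset, and a stack operation replacing a top symbol $a\in\Gamma\cup\{\varepsilon\}$ by a word.

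A configuration $(s,v,w)$ consists of a state, nonnegative real clock values $v(0),\dots,v(k)$, and a stack word. The auxiliary clock $x_0$ is never tested or reset, and it is $0$ at the start of a run. A run is a finite sequence of delays and edge transitions. A delay adds the same positive amount to all clocks. An edge may be taken when its guard holds. The invariant of the current state must hold at every moment.

A run is *$N$-sampled* if all its delays are multiples of $1/N$. A pair of configurations is *integral* if all its clock values are integers.

The *time* of a configuration is $v(0)$, and the *stamp* of $x_i$ is $v(0)-v(i)$. The *phases* of a run are the fractional parts of the times and stamps of its configurations. In particular, $0$ is always a phase.

**Lemma 4.** *Suppose that $\alpha$ reaches $\beta$ by a run with at most $N$ phases, and that their clock values are multiples of $1/q$. Then $\alpha$ reaches $\beta$ by a $qN$-sampled run. An integral pair is joined by an $N$-sampled run iff it is joined by a run with at most $N$ phases.*

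*Proof.* Each interval $(j/q,(j+1)/q)$ contains at most $N-1$ phases. Hence there is an increasing bijection $g$ of $\mathbb R$, with $g(t+1)=g(t)+1$, that fixes the multiples of $1/q$ and sends every phase to a multiple of $1/(qN)$. Apply $g$ to all times and stamps. An atomic constraint compares a difference of two such numbers with an integer, so its truth value is preserved, also during delays. The result is the required run.

The second claim follows by taking $q=1$, since all phases of an $N$-sampled run between an integral pair are multiples of $1/N$. ∎

*Example 1.* Let a clock $z$ be reset at every integer time, dividing a run into rounds. A second clock $x$ is reset once per round. In a *clear* round this happens when $z=0$. In a *step* round it happens when $x>1\wedge z<1$, so its phase is larger than in the previous round.

Let procedure $P_0$ be one clear round. Procedure $P_{j+1}$ makes a clear round and then some step rounds, pushing a symbol in each step round. It then pops these symbols and calls $P_j$ once for each. With $N$ phases, at most $N-1$ step rounds can be consecutive, so $P_m$ can last for time $\Theta(N^m)$ and no longer. Lasting for time $n$ therefore needs a rate of $\Theta(n^{1/m})$. ∎

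Let a run lead from $\alpha$ to $\beta$. The *pattern* of the pair is the ordering, with ties, of the fractional parts of the times and stamps of $\alpha$ and $\beta$. This is the pattern of [8], up to a change of sign. The *profile* of the pair consists of the two states, the pattern, the integer parts of all clock values, and the Parikh vectors of the two stack words. We regard it as a vector over $\mathbb N$. A pair is integral iff all entries of its pattern are tied.

A *view* is a Presburger relation $V$ between profiles and vectors $y\in\mathbb N^d$. A run *shows* $y$ if its profile is related to $y$. A view can keep the whole profile, hide $x_0$, select particular states, or select the integral pairs. If some run shows $y$, the *resolution* of $y$ is
$$\mathrm{res}_V(y)=\text{the least number of phases of a run showing }y.$$
Let $\rho_V(n)$ be the largest resolution of such a $y$ with $|y|\le n$, where $\max\emptyset=1$. By Lemma 4, the function $\rho$ of the introduction is $\rho_V$ for the view that keeps the whole profile of each integral pair.

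## 4 Counting Phases with a Max-Plus Automaton

In this section we recover the integer parts of the clocks by counting letters, as in [5, 11, 19]. What we add is the number of phases.

**Lemma 5.** *From a PTA one can construct a context-free language $L\subseteq\Sigma^+$, a max-plus automaton with $f\ge1$ on $L$, and a Presburger relation $R_0$ with the following property. For every profile $\pi$, the least number of phases of a run with profile $\pi$ is*
$$\min\{f(w): w\in L,\ R_0(\Psi(w),\pi)\},$$
*and one minimum exists iff the other does.*

*Proof.* **Types.** Let $J=\{0,1,\dots,k,1^\circ,\dots,k^\circ,*\}$. To a configuration on a run we attach a tuple $(t_i)_{i\in J}$. Here $t_0=0$, $t_*$ is the time, $t_i$ is the current stamp of $x_i$, and $t_{i^\circ}$ is its initial stamp. Fix an integer $B\ge1$ larger than the absolute value of every constant of $\mathcal A$. The *type* of a tuple records the ordering of all the $\mathrm{fr}(t_i)$, and the differences $\lfloor t_i\rfloor-\lfloor t_j\rfloor$ for $i,j\in\{1,\dots,k,*\}$, truncated to $[-B,B]$. It determines the truth of every guard and invariant.

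Split all delays at integer times. This adds no phase. Each move is now an edge, a *drift* (a delay that keeps $\lfloor t_*\rfloor$), or a *tick* (a delay to time $\lfloor t_*\rfloor+1$). Call $(s,\tau,m,s',\tau')$ *legal* if, ignoring the stack, $\mathcal A$ has a move of kind $m$ from state $s$ and some tuple of type $\tau$ to state $s'$ and a tuple of type $\tau'$. Legality is expressible in the decidable additive theory of reals and integers. We use the following observation.

(†) Let $(s,\tau,m,s',\tau')$ be legal. Suppose a tuple of type $\tau$ is updated as by a move of kind $m$, and its new fractional parts are ordered as in $\tau'$. Then the new tuple has type $\tau'$, and the move respects the guards and invariants.

Indeed, the new truncated differences are determined by the old ones and by $m$, because $t_i\le t_*$. During a delay only $t_*$ moves. Its fractional part sweeps through the other fractional parts and the gaps between them, from the place given by $\tau$ to the place given by $\tau'$, or up to $1$ for a tick. So the types met on the way are also determined.

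**Codes.** A *code* is a word made of four parts:

- an initial stack word, bottom first;
- a start letter giving a state and the type $\tau_0$ of an initial tuple;
- a sequence of legal moves through types $\tau_0,\tau_1,\dots$, each annotated with the set of clocks reset by later moves;
- an end letter giving the last state and type.

Consecutive letters must agree on states and types, and the stack operations must be executable. The codes form a context-free language.

The *constraint graph* of a code has a vertex $(j,i)$ standing for $\mathrm{fr}(t_i)$ after $j$ moves. Ordinary arcs mean $\le$, strict arcs mean $<$, and an equality is a pair of opposite arcs. The graph contains:

- the ordering of $\tau_j$ on layer $j$;
- $(j,i)=(j-1,i)$ if move $j$ does not update $t_i$;
- $(j,i)=(j-1,*)$ if move $j$ resets $x_i$;
- $(j-1,*)<(j,*)$ if move $j$ is a drift.

A path is *strict* if it contains a strict arc. A *chain* is a set of vertices any two of which are joined, in some direction, by a strict path. Let $L$ be the set of codes without strict cycles, and let $f(w)$ be the largest size of a chain.

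A set of vertices is a $J$-tuple of sets of word positions. Reachability in the graph is definable in monadic second-order logic. By Büchi's theorem [4], the absence of strict cycles is thus a regular condition, so $L$ is context-free. Likewise, a finite automaton recognizes the words with a marked chain. Let it guess the marks, and weight each transition by the number of vertices it marks. This max-plus automaton computes $f$ on $L$.

**Profiles.** The vector $\Psi(w)$ gives the start and end letters, hence the states and the pattern. It also gives both stack counts. The initial integer parts $u_i=\lfloor v(i)\rfloor$ give $\lfloor t_i\rfloor=-u_i$ if $\mathrm{fr}(t_i)=0$ in $\tau_0$, and $\lfloor t_i\rfloor=-u_i-1$ otherwise. We require these values to agree with the truncated differences of $\tau_0$.

At the end of the run, $\lfloor t_*\rfloor$ is the number of ticks. If $x_i$ is ever reset, then $\lfloor t_i\rfloor$ is the number of ticks annotated with $x_i$. Otherwise it has its initial value. The final integer part of $x_i$ is $\lfloor t_*\rfloor-\lfloor t_i\rfloor$, less one if $\mathrm{fr}(t_*)<\mathrm{fr}(t_i)$. These conditions define $R_0$.

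**Correctness.** The phases of a run satisfy the constraint graph of its code $w$. So $w\in L$, the run has at least $f(w)$ phases, and its profile is related to $\Psi(w)$.

Conversely, let $w\in L$ and $R_0(\Psi(w),\pi)$. For a vertex $a$, let $\ell(a)$ be the largest number of strict arcs on a path ending in $a$. The start of such a path and the heads of its strict arcs form a chain, so $\ell(a)<f(w)$. Also $\ell(j,0)=0$, since $(j,0)$ has a path to every vertex. The numbers $\ell(a)/f(w)\in[0,1)$ satisfy all arcs. Use them as fractional parts, starting from the integer parts given by $\pi$. By (†) and induction, we obtain a run with profile $\pi$ and at most $f(w)$ phases. ∎

## 5 Derivation Trees of Bounded Dimension

In this section and the next, fix a max-plus automaton and a grammar in Chomsky normal form. Constants depend only on these.

### 5.1 Permuting the Pieces of a Word

A relation $g\subseteq Q\times Q$ acts on sets of states by $gS=\{p:(p,q)\in g\text{ for some }q\in S\}$. This action preserves unions. The *rank* of a word $z$ is the number of different sets $h(z)S$. The rank of a word is at most the rank of any of its factors. A factor of $w$ is *tight* if it has the same rank as $w$. A factor of $w$ that contains a tight factor is itself tight.

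The paths of the automaton on $w$ form a graph with vertices $(i,r)$, where $0\le i\le|w|$ and $r\in Q$. Write $a\to b$ if this graph has a path from $a$ to $b$. For $w=xy$ and $a=(|x|,r)$, put
$$\mathrm{In}(a)=h(x)\{r\}.$$
This set can only grow along a path. Call $a$ a *hub* if, for all $S\subseteq Q$,
$$\mathrm{In}(a)\subseteq h(w)S\quad\text{implies}\quad r\in h(y)S.$$
Both notions depend only on $h(x)$, $r$ and $h(y)$. The next lemma is a concrete form of the usual cancellation argument within a $\mathcal J$-class of a finite monoid.

**Lemma 6.** *Let $w=xzy$ with $z$ tight. Let $a=(|x|,r)$ and $b=(|xz|,r')$ satisfy $\mathrm{In}(a)=\mathrm{In}(b)$. Then $a\to b$ iff $a$ is a hub.*

*Proof.* The words $z$, $xz$ and $w$ have the same rank. Hence $h(x)$ is injective on the image of $h(z)$, and $h(xz)$ and $h(w)$ have the same image.

Suppose $a\to b$ and $\mathrm{In}(a)\subseteq h(w)S$. Put $S'=h(y)S$. Then
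$$h(xz)(S'\cup\{r'\})=h(w)S\cup\mathrm{In}(b)=h(xz)S'.$$
By injectivity, $h(z)S'=h(z)(S'\cup\{r'\})$, and this set contains $r$. So $a$ is a hub.

Suppose that $a$ is a hub. Choose $S$ with $h(w)S=h(xz)\{r'\}=\mathrm{In}(a)$. Then $r\in h(zy)S$. By injectivity, $h(zy)S=h(z)\{r'\}$. So $a\to b$. ∎

**Lemma 7.** *Let $w=g_1\cdots g_m$, where the pieces $g_i$ may be empty. Let $w'$ consist of the same pieces in another order. Suppose that*

1. *for each piece, the word before it has the same image under $h$ in $w$ and in $w'$, and so does the word after it;*
2. *in both words, any four consecutive pieces form a tight factor.*

*Then $\mu(w')\le c_0\,\mu(w)$, where $c_0=4+5|Q|+5\cdot2^{|Q|}$.*

*Proof.* By (1), $h(w)=h(w')$. Take a path from $p$ to $q$ on $w'$. Let $P_i$ be its part on $g_i$, leading from $a_i$ to $b_i$, and copy $P_i$ to the piece $g_i$ of $w$. By (1), the endpoints keep their In-sets and their status as hubs, and the copy lies on some path from $p$ to $q$ on $w$. Weights are nonnegative, so $P_i$ weighs at most $\mu(w)(p,q)$.

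Call $i$ *good* if $g_i$ is followed in $w'$ by four more pieces, and In is constant along the path on these five pieces. Since In changes at most $|Q|$ times, at most $4+5|Q|$ indices are not good. For good $i$, the vertex $b_i$ is a hub, by Lemma 6 applied to $w'$.

Divide the good indices into at most $5\cdot2^{|Q|}$ classes according to $i\bmod5$ and $\mathrm{In}(a_i)$. If $i<j$ are in one class, then at least four pieces of $w$ lie between $b_i$ and $a_j$. Lemma 6 applied to $w$ gives $b_i\to a_j$. So the copies belonging to one class lie on a single path from $p$ to $q$, and together they weigh at most $\mu(w)(p,q)$. Summing over the classes and the remaining indices proves the lemma. ∎

### 5.2 Cutting a Tree along Its Spines

**Lemma 8.** *There are a computable $D$ and a constant $c$ with the following property. For every derivation tree with yield $w$, there is one of dimension at most $D$, with the same root nonterminal, whose yield $w'$ satisfies*
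$$\Psi(w')=\Psi(w),\qquad h(w')=h(w),\qquad \mu(w')\le c\,\mu(w).$$

*Proof.* We use downward induction on the rank of $w$, which is at most $2^{|Q|}$. Let $D'$ and $c'$ work for all larger ranks, starting with $D'=0$ and $c'=1$.

Call a node *heavy* if its yield is tight in $w$, and *light* otherwise. The parent of a heavy node is heavy. Apply the induction hypothesis to every maximal light subtree. This multiplies $\mu(w)$ by at most $c'$ and preserves the image under $h$ of the yield of each heavy node. So we may assume that the light subtrees have dimension at most $D'$.

**Blocks.** A *fork* is a heavy node with two heavy children, and a *tip* is a heavy node with none. We cut the tree into *blocks* of three kinds. Light subtrees stay attached to their parents, and each cut leaves a hole.

- The *root block* follows the heavy nodes from the root to the first fork or tip. At a fork, both children are cut off. The left one starts a left block and the right one starts a right block.
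- A *left block* follows heavy nodes down to a tip, turning left at every fork. The right child of each such fork is cut off and starts a right block.
- A *right block* is defined symmetrically.

Consider a block whose top node has nonterminal $X$ and yield $z$, where $w=xzy$. Its *label* consists of its kind and the tuple $(X,h(x),h(z),h(y))$. A hole has the label of the block that was cut from it. The number of possible labels is at most a computable constant $\ell$.

A *reassembly* is a tree that uses every block exactly once, has the root block on top, and fills each hole with a block of the same label. It is a derivation tree with Parikh vector $\Psi(w)$. All labels remain correct in it: the images of the yields by induction from the leaves, and those of the prefixes and suffixes by induction from the root.

**Every reassembly is cheap.** A block with $j$ holes contributes $j+1$ pieces to the yield. Since the labels remain correct, condition (1) of Lemma 7 holds.

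For condition (2), note that the holes of a left block all lie to the right of its tip. So its first piece contains the yield of the tip and is tight. Likewise, the last piece of a right block is tight. Every other piece of a left block comes directly after the last piece of a right block. Every other piece of a right block comes directly before the first piece of a left block. The two outer pieces of a root block with holes are next to tight pieces in the same way.

Thus every piece, except possibly the middle piece of the root block, is tight or next to a tight piece. Among four consecutive pieces, this applies to one of the middle two, so one of the four is tight. The original tree is itself a reassembly. Hence Lemma 7 gives $\mu(w')\le c_0\mu(w)$ for the yield $w'$ of any reassembly.

**Some reassembly has small dimension.** Form a grammar whose nonterminals are the labels, with the label of the root block as start symbol. For each block, include a production that rewrites its label to a terminal private to that block, followed by the labels of its holes. The original tree yields a word containing each terminal once. By Lemma 1, there is a reassembly whose tree of blocks has dimension at most $\ell$.

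We claim that if a tree of blocks has dimension at most $d$, then its derivation tree has dimension at most $D'+2d+2$. Follow the path of blocks that witnesses the dimension. In the last block, go down to the tip and on to a leaf. A subtree hanging off this path is of one of three forms:

- It lies within a light subtree, and has dimension at most $D'$.
- It fills a hole off the path, and has dimension at most $D'+2d$ by induction on $d$.
- It is the lower part of a block, with its holes filled. It is then a path with subtrees of the first two forms attached, and has dimension at most $D'+2d+1$.

The claim follows. So $D=D'+2\ell+2$ and $c=c_0c'$ work for the present rank. ∎

## 6 Loop Schemes

### 6.1 Objects and Expressions

An *object* is a derivation tree or a *context*, which is a derivation tree with one hole. For a tree $o$ with yield $w$, let $M(o)=\mu(w)$. For a context $o$ with the words $u$ and $v$ to the left and right of the hole, let $M(o)$ be the block diagonal matrix with blocks $\mu(u)$ and $\mu(v)^{\mathsf T}$. Composition of contexts then corresponds to the max-plus product. The *sort* of an object consists of the nonterminals at its root and at its hole, if any, and the support of its matrix.

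The *constants* are the trees $X\to a$. The *basic operations* are:

- using a production $X\to YZ$ to make a context from a tree, by taking the tree as one child and a hole as the other;
- composing two contexts;
- plugging a tree into a context.

In each case the Parikh vectors add, and each entry of the resulting matrix is a fixed maximum of sums of entries of the arguments. So the operations make sense for matrices over $\mathbb R_{\ge0}\cup\{-\infty\}$, where they are monotone and positively homogeneous.

An *iteration* composes three or more contexts of the same idempotent sort. An *expression* builds an object from constants by basic operations and iterations.

A tree of dimension at most $d$ is a constant plugged into a composition of contexts, each made from a tree of dimension at most $d-1$. The sorts of contexts, with a zero for mismatched compositions, form a finite semigroup. By Lemma 2 and induction on $d$, *every tree of dimension at most $D$ has an expression of height at most some computable $H$.*

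### 6.2 Schemes and Schedules

A *scheme* $\sigma$ is a well-sorted term built from constants, basic operations, and a unary symbol $\mathrm{loop}$. This symbol applies to a term of idempotent context sort and preserves the sort. Number the occurrences of $\mathrm{loop}$ by $1,\dots,s$. Let $j^-$ be the nearest loop enclosing loop $j$, or $0$ if there is none.

A *schedule* is a vector $\delta\in\mathbb R_{\ge0}^s$. It defines
$$\lambda_0=1,\qquad\lambda_j=\lambda_{j^-}+\delta_j,\qquad n_j=\lambda_j/\lambda_{j^-}.$$
Think of $\lambda_j$ as the total number of executions of the body of loop $j$, and of $n_j$ as the average number per entry into the loop.

The vector $\Psi_\sigma(\delta)$ counts the letter of each constant $\lambda_j$ times, where $j$ is its nearest enclosing loop, or $0$. It is an affine function of $\delta$ with integer coefficients.

The matrix $M_\sigma(\delta)$ is computed from the bottom up. Suppose that the body of loop $j$ has matrix $M$ with support $e$. Call $(r,r')\in e$ *recurrent* if also $(r',r)\in e$. Let $e^=$ be the reflexive closure of $e$. The matrix of the loop has support $e$, and its entry at $(p,q)\in e$ is
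$$\sum_{\substack{(r,r')\in e\\ (p,r),\,(r',q)\in e^=}} M(r,r')\cdot\begin{cases}n_j&\text{if }(r,r')\text{ is recurrent},\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
Thus $M_\sigma$ is semialgebraic and depends only on the $n_j$. Monotonicity and homogeneity give:

(‡) If each $n_j$ is multiplied by at most $\kappa\ge1$, then $M_\sigma$ is multiplied by at most $\kappa^s$.

**Lemma 9.** *For each scheme $\sigma$ with $s$ loops and each integer schedule $\delta$, there is an object $o$ of the same sort with $\Psi(o)=\Psi_\sigma(\delta)$ and $M(o)\le2^sM_\sigma(\delta)$.*

*Proof.* Unfold the loops from the outside in. When loop $j$ is reached, it has $\lambda_{j^-}$ copies. Distribute $\lambda_j$ bodies evenly among them. Each copy gets at least one body and at most $\lceil n_j\rceil\le2n_j$. The resulting object has the right sort and Parikh vector.

Consider a path from $p$ to $q$ through a product of at most $2n_j$ matrices, each with idempotent support $e$ and each at most $M$. Since $e$ is transitive, every step $(r,r')$ of the path occurs in the sum (1), and a step that is used twice is recurrent. So the product is bounded by (1) with $2n_j$ in place of $n_j$. Induction on the scheme and (‡) finish the proof. ∎

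The converse is harder. The factors of an iteration can have very different schedules, and replacing them by their average can greatly increase the cost. We show that a bounded number of representatives is enough.

**Lemma 10.** *For each $H$ there are a computable finite set $\mathcal S_H$ of schemes and a constant $c_H$ with the following property. For every object $o$ with an expression of height at most $H$, there are a scheme $\sigma\in\mathcal S_H$ of the same sort and an integer schedule $\delta$ such that*
$$\Psi_\sigma(\delta)=\Psi(o),\qquad M_\sigma(\delta)\le c_HM(o).$$

*Proof.* We use induction on $H$. A constant is its own scheme. For a basic operation, apply the operation to the schemes of the arguments and concatenate their schedules.

Now let $o=o_0\circ o_1\circ\dots\circ o_m\circ o_{m+1}$ be an iteration with support $e$, where $m\ge1$. Let $(\sigma_i,\delta^i)$ be given for $o_i$ by induction. Let $E$ be $1+4|Q|^2$ plus the largest number of loops of a scheme in $\mathcal S_{H-1}$. We treat separately each $\sigma\in\mathcal S_{H-1}$ for which
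$$I=\{i:1\le i\le m,\ \sigma_i=\sigma\}$$
is nonempty.

**Choosing representatives.** For $i\in I$, let $\xi_i$ be the nonnegative vector consisting of $1$, the schedule $\delta^i$, and the finite entries of $M(o_i)$. It has at most $E$ coordinates. By Carathéodory's theorem for cones, $\sum_I\xi_i=\sum_{I'}t_i\xi_i$ for a set $I'\subseteq I$ with $|I'|\le E$ and reals $t_i>0$. Put $k_i=\lceil t_i\rceil$. Then
$$\sum_I\xi_i\ \le\ \sum_{I'}k_i\xi_i\ \le\ 2\sum_I\xi_i.\tag{2}$$

**Restoring the exact counts.** The first coordinate gives $|I'|\le|I|\le\sum_{I'}k_i\le|I|+E$. Choose integers $1\le m_i\le k_i$ with $\sum_{I'}m_i=|I|$. Then
$$k_i\le m_i+E\le(E+1)m_i.$$
For each loop $j$ of $\sigma$, inequality (2) gives a $\gamma_j\in[\frac12,1]$ with
$$\sum_{I'}\gamma_jk_i\delta^i_j=\sum_I\delta^i_j.$$
Round each term on the left up or down to an integer $d^i_j$, keeping the sum. Then
$$d^i_j\le k_i\delta^i_j\le2(d^i_j+1).$$

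For each $i\in I'$, take a copy of $\mathrm{loop}(\sigma)$. Give its outer loop the schedule entry $m_i-1$, and its inner loops the entries $d^i_j$. In this copy, $\sigma$ is executed $\Lambda^i_0=m_i$ times. The body of its loop $j$ is executed $\Lambda^i_j=m_i+\sum_{j'}d^i_{j'}$ times, where $j'$ ranges over $j$ and the loops of $\sigma$ enclosing $j$. Let $\lambda^i_j$ be the totals defined by $\delta^i$. For all $j$, including $0$, our choices give
$$\sum_{I'}\Lambda^i_j=\sum_I\lambda^i_j,\qquad \Lambda^i_j\le k_i\lambda^i_j\le(3E+1)\Lambda^i_j.$$

By the equality, these copies together have the same Parikh vector as the $o_i$ with $i\in I$. By the inequalities, the ratios $n_j$ inside copy $i$ are at most $3E+1$ times those of $\delta^i$. By (‡) and the induction hypothesis, the body of copy $i$ has matrix at most $c\,M(o_i)$, for a constant $c$.

**The new scheme.** Compose $\sigma_0$, the copies obtained for all $\sigma$, and $\sigma_{m+1}$. There are at most $E|\mathcal S_{H-1}|$ copies, so the result belongs to a computable finite set. It has the sort and the Parikh vector of $o$. Its entry at $(p,q)\in e$ is a sum of boundedly many terms, one for each factor. We bound each term by a constant times $M(o)(p,q)$.

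The first term is at most $c_{H-1}M(o_0)(p,p')$ for some $p'$ with $(p',q)\in e$, and $M(o_0)(p,p')\le M(o)(p,q)$. The last term is symmetric.

Every other term is a sum (1) belonging to a representative $i$. Because of the two outer factors, each pair $(r,r')$ in this sum satisfies $(p,r)\in e$ and $(r',q)\in e$. There are two cases.

- If $(r,r')$ is not recurrent, it contributes at most $c\,M(o_i)(r,r')\le c\,M(o)(p,q)$.
- If it is recurrent, then by (2) it contributes at most
$$c\,k_iM(o_i)(r,r')\le2c\sum_{l=1}^mM(o_l)(r,r').$$
A path from $p$ to $q$ through $o$ can use $(r,r')$ in all odd factors $o_l$ with $1\le l\le m$, returning by $(r',r)$ in between. Another path does so in all even factors. Hence the contribution is at most $4c\,M(o)(p,q)$. ∎

## 7 The Power Law and the Sampling Problem

We first state the result for languages, since it does not involve clocks.

**Theorem 1.** *Let $L\subseteq\Sigma^+$ be context-free, let $f$ be computed by a max-plus automaton over $\mathbb N$ with $f\ge1$ on $L$, and let $R$ be a Presburger relation. Wherever the minimum exists, put*
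$$F(y)=\min\{f(w):w\in L,\ R(\Psi(w),y)\}.$$

1. *One can compute finitely many linear sets $S_i$, whose union is the domain of $F$, and semialgebraic functions $G_i$ such that $F(y)\asymp\min\{G_i(y):y\in S_i\}$.*
2. *One can compute a rational $\theta\in[0,1]$ such that $\max\{F(y):|y|\le n\}=\Theta(n^\theta)$, where $\max\emptyset=1$.*

*Proof.* (1) Take $D$ from Lemma 8 and the corresponding $H$ from Section 6.1. Consider the schemes $\sigma\in\mathcal S_H$ that describe trees rooted at the start symbol. Let $P_\sigma(\delta)$ be one plus the largest entry of $M_\sigma(\delta)$ from an initial to a final state. Lemmas 8, 9 and 10 give
$$F(y)\asymp\min\{P_\sigma(\delta):\ \sigma\text{ as above},\ \delta\text{ an integer schedule},\ R(\Psi_\sigma(\delta),y)\},$$
and the two sides have the same domain.

For each $\sigma$, the admissible pairs $(\delta,y)$ form a semilinear set. Write it as a union of linear sets $\{(a_i+C_iz,\ b_i+A_iz):z\in\mathbb N^{r_i}\}$. Put
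$$S_i=b_i+A_i\mathbb N^{r_i},\qquad P_i(z)=P_\sigma(a_i+C_iz),$$
$$G_i(y)=\inf\{P_i(z):z\in\mathbb R_{\ge0}^{r_i},\ b_i+A_iz=y\}.$$
The function $G_i$ is semialgebraic. A bounded change of $z$ changes each $\lambda_j\ge1$ by a bounded amount. By (‡), it therefore changes $P_i(z)$ by at most a constant factor. We call this property *stability*.

For $y\in S_i$, Lemma 3 places an integer solution near each real solution of $b_i+A_iz=y$. By stability, the integer minimum of $P_i$ is then within a constant factor of $G_i(y)$. This proves (1).

(2) Write the domain of $F$ as a finite union of linear sets, on each of which the index set $I=\{i:y\in S_i\}$ is constant. It suffices to treat one such set $T=g+B\mathbb N^r$, and then take the largest exponent. Put $G=\min_{i\in I}G_i$, so that $F\asymp G$ on $T$. We claim that
$$G(g+Bx)=O\big(F(g+B\lfloor x\rfloor)\big)\quad\text{for }x\in\mathbb R_{\ge0}^r.$$

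Let $y=g+B\lfloor x\rfloor$. Choose $i\in I$ and an integer solution $z$ of $b_i+A_iz=y$ with $P_i(z)=O(F(y))$. For each $\varepsilon\in\{0,1\}^r$, the point $y+B\varepsilon$ lies in $T\subseteq S_i$. By Lemma 3, it has a solution $z_\varepsilon$ at bounded distance from $z$. A suitable convex combination of the $z_\varepsilon$ is a real solution for $g+Bx$, again at bounded distance from $z$. Stability proves the claim.

Since $|g+B\lfloor x\rfloor|\le|g+Bx|$, we obtain for $n\ge|g|$
$$\max\{F(y):y\in T,\ |y|\le n\}\ \asymp\ \sup\{G(g+Bx):x\in\mathbb R^r_{\ge0},\ |g+Bx|\le n\}.$$
The right side is a finite, positive, nondecreasing semialgebraic function $U(n)$. So it is $\Theta(n^\theta)$ for a rational $\theta\ge0$. To compute $\theta$, enumerate the fractions $a/b$ and decide the first-order sentence expressing $U(n)^b=\Theta(n^a)$.

Finally, the pairs $(\Psi(w),y)$ with $w\in L$ and $R(\Psi(w),y)$ form a semilinear set. By omitting the periods whose $y$-part is zero, every $y$ in the domain gets a witness $w$ of length $O(|y|+1)$. As $f(w)=O(|w|)$, we have $\theta\le1$. ∎

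The power law of [6] is, after inverting the function, the case where $L=\Sigma^+$ and $R$ says $|w|\ge y$.

We now apply Theorem 1 to the language and the automaton of Lemma 5, taking for $R$ the composition of $R_0$ with a view. This gives our main theorem.

**Theorem 2.** *For every PTA and every view $V$, one can compute a rational $\theta\in[0,1]$ such that $\rho_V(n)=\Theta(n^\theta)$. Moreover, $\mathrm{res}_V$ has a description as in Theorem 1(1).*

The exponent decides whether dense time can be dispensed with.

**Theorem 3.** *Given a PTA and a view, it is decidable whether there is an $N$ such that every vector shown by a run between an integral pair is also shown by an $N$-sampled run between an integral pair. If so, the least such $N$ is computable.*

*Proof.* Restrict the view to integral pairs. By Lemma 4, $N$ works iff all resolutions are at most $N$. So some $N$ works iff $\theta=0$.

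For fixed $N$, the language $\{w:f(w)\le N\}$ is effectively regular. By Lemma 5 and Parikh's theorem, the set of vectors of resolution at most $N$ is effectively semilinear. So is the set of all vectors shown. Compare the two sets for $N=1,2,\dots$. ∎

On integral pairs, a mixed linear relation in the sense of [8] depends only on the profile, and each single profile is defined by such a relation. So Theorem 3 decides whether some sampled version of a PTA has the same mixed linear safety properties on integral pairs as the PTA. If there is none, Theorem 2 says how the rate must grow with the size of the pairs.

Next we show that the range of exponents is exact. The corresponding fact for max-plus automata is from [6]. We give a direct construction and transfer it to clocks.

**Theorem 4.** *Every rational $\theta\in[0,1]$ occurs in Theorem 2. This holds already for timed automata, with the view that shows the elapsed time of the integral pairs between two fixed states.*

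*Proof.* The case $\theta=0$ is trivial. Let $\theta=a/b$ with $1\le a\le b$.

**From weights to clocks.** Take a max-plus automaton with weights $0$ and $1$. Let $g(w)$ be the largest weight of any path on any factor of $w$. We build a timed automaton with a clock $z$ and two clocks $x_{q,0},x_{q,1}$ for each state $q$. It leaves its first state only when all clocks are $0$. It then works in rounds $0,1,2,\dots$ of unit length, measured by $z$.

In round $i$, it resets each $x_{q,\,i\bmod2}$ exactly once, in any order, while $z<1$. Let $\varphi_i(q)$ be the phase of this reset. For $i\ge1$, it first chooses a letter. For each transition from $p$ to $q$ on that letter, the reset of $x_{q,\,i\bmod2}$ requires $x_{p,\,(i-1)\bmod2}\ge1$, with strict inequality if the weight is $1$. These guards say that $\varphi_i(q)\ge\varphi_{i-1}(p)$, or that $\varphi_i(q)>\varphi_{i-1}(p)$.

At the end of any round, the automaton may reset all clocks and enter a last state, where time cannot pass. A run that chooses the word $w$ lasts $|w|+1$ time units and has at least $g(w)+1$ phases. This number is attained by taking for $\varphi_i(q)$ the largest weight of a path ending at $(i,q)$, divided by $g(w)+1$. So elapsed time $n$ has resolution $1+\min_{|w|=n-1}g(w)$.

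**The weights.** A word of length $n-1$ over $\{1,\dots,b\}$ describes an ordered tree with $n$ leaves, all at depth $b$. Its $i$th letter is the height of the lowest common ancestor of leaves $i$ and $i+1$.

For $W\subseteq\{1,\dots,b\}$, define $\nu_W$ to be $1$ on a leaf. At a node of height $j$, it is the sum over the children if $j\in W$, and the maximum otherwise. Equivalently, $\nu_W$ is the largest size of a set of leaves in which consecutive members have their lowest common ancestor at a height in $W$.

Consider the automaton with states $0,\dots,b$ that, in state $m$ on letter $j$, moves to $\max(m,j)$ with weight $0$. If $\max(m,j)\in W$, it may instead move to $0$ with weight $1$, which selects the next leaf. For this automaton, $\nu_W-1\le g\le\nu_W$.

Let $W_1,\dots,W_b$ be the cyclic shifts of $\{1,\dots,a\}$ modulo $b$, and take the disjoint union of their automata. Each height belongs to exactly $a$ of these sets. We claim that a tree with $n$ leaves satisfies
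$$n\le\prod_{l=1}^b\nu_{W_l}^{1/a}.$$
This follows by induction on the height. Sum the inequality over the children of a node of height $j$. Bound the factors with $j\notin W_l$ by their maxima, and apply Hölder's inequality to the other $a$ factors.

Hence $\max_l\nu_{W_l}\ge n^{a/b}$ for every tree. Conversely, keep $n$ leaves of the complete tree of degree $m=\lceil n^{1/b}\rceil$. Then every $\nu_{W_l}$ is at most $m^a$. So the resolution is $\Theta(n^{a/b})$. ∎

Finally, the restriction to symbol counts cannot be removed. Define the *resolution of a pair* $(\alpha,\beta)$ as the least number of phases of a run from $\alpha$ to $\beta$, with exactly these stack words. Its *size* is the sum of its clock values and stack lengths.

**Theorem 5.** *Given a PTA and states $s,s'$, it is undecidable whether the integral reachable pairs from $s$ to $s'$ have bounded resolution. Moreover, for every computable, nondecreasing and unbounded $g:\mathbb N\to\mathbb N$, there is an instance in which the resolution is unbounded, but is at most $1+g(n)$ on pairs of size at most $n$.*

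*Proof.* We use the classical device of recognizing invalid computations. Let $C$ be a deterministic two-counter machine, started at label $\ell_0$ with empty counters. Let $\ell_*\ne\ell_0$ be another label. Encode a configuration as $\ell a^ib^j$. Call a word *valid* if it encodes a nonempty initial part of the computation of $C$.

The PTA leaves $s$ only when all clocks are $0$. It pops a word $w$ down to the first occurrence of a marker, resets all clocks, and enters $s'$, where time cannot pass. It does so in one of two modes.

*The first mode* acts only at integer times and has two options.

- It may spend one time unit per symbol and verify a finite-state error in $w$: a wrong format, a wrong first configuration, or a wrong successor label.
- It may choose a sign $\kappa=\pm1$, a counter, and two consecutive configurations. Let the counter have values $i$ and $i'$ there, and let $\epsilon\in\{-1,0,1\}$ be its prescribed change. The PTA spends $1+\kappa\epsilon$ units on the first of the two labels, $1+\kappa$ on each of the $i$ symbols, $1-\kappa$ on each of the $i'$ symbols, and one unit on every other symbol. It then waits an integer time $e\ge1$.

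The second option takes time $|w|+\kappa(i+\epsilon-i')+e$. This can equal $|w|$ iff $i'\ne i+\epsilon$. So the first mode can take time exactly $|w|$ iff $w$ is invalid.

*The second mode* spends one round, as in Example 1, on each symbol of an arbitrary $w$. It resets $x$ once per round while $z<1$. After the first round, this reset requires $x>1$ if the symbol is $\ell_*$, and $x\ge1$ otherwise.

Consequently, a pair with valid $w$ and elapsed time $|w|$ has resolution one plus the number of occurrences of $\ell_*$ in $w$. All other reachable pairs from $s$ to $s'$ have resolution $1$. So the resolution is bounded iff $C$ visits $\ell_*$ finitely often. Replacing the halting instruction of a machine by a loop at $\ell_*$ proves undecidability.

For the second claim, let $C$ visit $\ell_*$ infinitely often. Before its $j$th visit, it computes some $n_j$ with $g(n_j)\ge j$ and idles for at least $n_j$ steps. ∎

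## 8 Conclusions, Discussions and Future Work

As long as a PTA is observed through clock values and stack symbol counts, the resolution it needs is bounded or grows as a computable rational power. Once stack words are observed, unbounded growth can be slower than any given computable rate, and boundedness is undecidable.

The stack adds no new exponents, since timed automata already realize all of them. The reason is Lemma 8, which depends on the cost being read from the yield of a derivation tree. In a PTA this holds because the clocks are global. The timed stacks of [5] can carry a fractional part from a push to the matching pop, so the lemma does not apply to them. Which growth rates occur in that model remains open.

We have not tried to make the procedure efficient. It would be interesting to know the complexity of computing $\theta$, and which exponents occur with a fixed number of clocks. Example 1 shows that two clocks and a stack already give $1/m$ for every $m\ge1$.
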